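# Provable Costs of Stability for Complex State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ran-Milo et al. showed that a stable complex diagonal state space model (SSM) can match any impulse response of length $t$ with moderate parameter values, and noted that about $t/2$ states suffice. Each complex state has four real degrees of freedom, so a parameter count suggests that $t/4$ states suffice for a typical response. We prove that neither number is correct for the random mapping studied in their work. Firstly, for a constant $c>0$, dimension $(1/2-c)t$ suffices for an exact match, still with moderate parameter values. Secondly, dimension $(1/4+c)t$ leaves a constant relative error, however large the parameters are. This lower bound also holds for non-diagonal systems, and shows that stability raises the order needed to realize white noise by a constant factor. Thirdly, if the eigenvalues keep a distance much larger than $1/t$ from the unit circle, then $t/2$ is asymptotically optimal.

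## 1 Introduction

*Structured state space models* (*SSMs*) are linear recurrences used as layers in sequence models. Their transition matrices are commonly diagonal, complex and stable. Ran-Milo et al. [1] explained why complex values help. Their generic target is a *random mapping*, whose impulse response has independent entries. A real diagonal SSM needs exponential dimension or exponential parameters to approximate this target up to time $t$ [1, Corollary 2]. A complex SSM matches it with dimension $t$ and moderate parameters [1, Proposition 5], and the authors remark that $\lceil (t+1)/2\rceil$ is enough.

We ask how far this dimension can be reduced. For worst-case targets there is nothing to gain, since by the Cayley–Hamilton theorem the response $(0,\dots,0,1)$ requires $t/2$ complex states. For the random mapping there is room for a factor of two. The construction of [1] fixes the eigenvalues in advance and fits only their weights. Fitting the eigenvalues too doubles the number of parameters.

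Without stability, classical realization theory says that the parameter count is right. A generic sequence of length $t$ is produced by a linear system with $\lceil t/2\rceil$ real state variables [2, 3], the equivalent of $t/4$ complex ones. The usual lower bound, the rank of a Hankel matrix, stops at the same value and does not see stability.

We show that under stability the answer lies strictly between the two counts. The table gives the least *order* (number of real state variables) that matches a random response, with high probability.

| Bound on the spectral radius | Least order | Source |
|---|---|---|
| none (entries with a density) | $\lceil t/2\rceil$ | classical |
| $e^{\gamma/t}$ for any fixed $\gamma\in\mathbb R$; this includes ordinary stability | between $(\frac12+c)t$ and $(1-c)t$ | Theorems 1 and 2 |
| $e^{-\gamma/t}$ with $\gamma\to\infty$ | $(1-o(1))t$ | Theorem 3 |

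Halving the last two rows gives the least dimension of a complex diagonal SSM.

The main result is the lower bound in the middle row. In a positive fraction of narrow frequency bands, white noise happens to resemble a small *unstable* system. A stable system must spend extra states in each such band. The difficulty is to show that these states cannot also be used to fit the other frequencies, even when the parameters are arbitrarily large.

## 2 Preliminaries

### 2.1 Notations

Time is indexed from zero. *With high probability* means with probability tending to one as $t\to\infty$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(A)$ for the spectral radius. The notation $a\lesssim b$ means $a=O(b)$.

For $x\in\mathbb C$ put $\omega^x=e^{2\pi i x/t}$. The *transform* of $h\in\mathbb R^t$ is
$$\hat h_x=t^{-1/2}\sum_{k=0}^{t-1}h_k\,\omega^{-x(k+1)},\qquad x\in\mathbb Z/t\mathbb Z .$$
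It preserves norms, and $\hat h_{-x}=\overline{\hat h_x}$. A *window* is a set of consecutive indices $x$.

### 2.2 Structured State Space Models

A *complex SSM of dimension $n$* consists of a diagonal $A\in\mathbb C^{n\times n}$, a column $B$ and a row $C$. Its *response* up to time $t$ is $h'=(\Re(CA^kB))_{0\le k<t}$. It is *stable* if $\rho(A)<1$.

A *linear system of order $d$* is a real triple $(A,B,C)$ with an arbitrary $A\in\mathbb R^{d\times d}$. Its response is defined in the same way. Separating real and imaginary parts turns a complex SSM of dimension $n$ into a linear system of order $2n$ with the same spectral radius.

### 2.3 Random Mappings

The target $h=(h_0,\dots,h_{t-1})$ has independent entries from a fixed sub-Gaussian distribution with mean zero and variance one. After scaling, this includes the uniform entries of [1, Corollary 2], Gaussian entries and random signs. With high probability $\sqrt t/2\le\|h\|\le2\sqrt t$.

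A model *matches* $h$ if $h'=h$. The quantity $\|h-h'\|^2$ is the training loss of [1]. The $\ell_1$ approximation error used there is at least $\|h-h'\|$.

## 3 Theoretical Analysis

### 3.1 Matching Is Rational Interpolation

All three proofs use the following standard identity.

**Proposition 1.** *Let $(A,B,C)$ be a linear system with response $h'$, such that no eigenvalue of $A$ is a $t$th root of unity. Then $\hat h'_x=f(\omega^x)$ for all integers $x$, where*
$$f(z)=t^{-1/2}\,C(I-A^t)(zI-A)^{-1}B. \tag{1}$$

*Proof.* If $z^t=1$, then $\sum_{k<t}A^kz^{-k-1}=(I-A^t)(zI-A)^{-1}$. ∎

Matching $h$ therefore amounts to interpolating $\hat h$ at the roots of unity by a rational function. Stability confines its poles to the unit disc.

### 3.2 Fewer than $t/2$ States Suffice

Theorem 1 improves the dimension in [1, Proposition 5], and in its footnote, by a constant factor. The parameter bounds keep the same form.

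**Theorem 1.** *For every $\gamma>0$ there are $c,\kappa>0$ such that, with high probability, $h$ is matched by a complex SSM of dimension at most $(1/2-c)t$ with*
$$\rho(A)\le e^{-\gamma/t},\qquad \|B\|\le\kappa\|h\|,\qquad \|C\|\le1 .$$

*Proof sketch (proof in Appendix A.1).* One movable pole can interpolate two adjacent values of the transform. For a positive fraction of pairs this pole is stable, and it replaces two Fourier modes. The movable poles disturb one another, but Hilbert's inequality shows that the disturbance is small on average. A fixed point argument then cancels it exactly at most of the pairs. ∎

Some eigenvalues must depend on the target. With $A$ fixed, all responses lie in a subspace of dimension $2n$.

### 3.3 Stability Rules Out $t/4$

**Theorem 2.** *For every $\gamma\ge0$ there is $c>0$ such that the following holds with high probability. Every linear system of order at most $(1/2+c)t$, with at most $ct$ eigenvalues of magnitude greater than $e^{\gamma/t}$, satisfies*
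$$\|h-h'\|\ge c\,\|h\| .$$
*In particular, this holds for every stable complex SSM of dimension at most $(1/4+c/2)t$.*

*Proof sketch (proof in Appendix A.2).* Any matrix of divided differences of $f$ has rank at most the order. Splitting the roots of unity between rows and columns gives a matrix of size $t/2$, and we enlarge it.

Suppose that $L$ consecutive values of $\hat h$ are close to a rational function $\varphi$ with $L/3$ unstable poles. If $f$ has no poles near these, then $f-\varphi$ is large at some points around each of them. Using those points as new columns makes the $L$ values contribute rank about $2L/3$ instead of $L/2$.

Up to a small loss in rank, the new rows and columns couple very weakly to the rest of the matrix. A moment bound for the inverse of the rest shows that this coupling cannot cancel the gain. ∎

Thus a stable complex SSM can have more effective parameters than there are values to fit, by a constant factor, while the infimum of its loss is still a constant fraction of $\|h\|^2$. The theorem also shows that the classical realization of order $\lceil t/2\rceil$ has $\Omega(t)$ unstable eigenvalues with high probability.

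### 3.4 A Stability Margin Restores $t/2$

The saving in Theorem 1 requires eigenvalues within $O(1/t)$ of the unit circle.

**Theorem 3.** *There is $\kappa>0$, depending only on the distribution of the entries, with the following property. Let $\gamma\in[1,t]$, possibly depending on $t$. With high probability, every linear system of order $d\le t$ with $\rho(A)\le e^{-\gamma/t}$ satisfies*
$$\|h-h'\|\ge\sqrt{t-d}-\kappa\gamma^{-1/5}\sqrt t .$$

*Proof sketch (proof in Appendix A.3).* The eigenvalues determine a $d$-dimensional space containing the response. The margin makes the logarithm of the characteristic polynomial smooth on the unit circle. Few of these spaces are then substantially different, and a union bound applies. ∎

For $\gamma\to\infty$ the bound is sharp. Take $n\le t/2$ distinct eigenvalues in the upper half plane, and match the first $2n$ entries of $h$ by solving a Vandermonde system. As the eigenvalues tend to zero, the Cayley–Hamilton recurrence sends the later entries of $h'$ to zero. Hence the optimal relative loss of a complex SSM with this margin is $1-2n/t+o(1)$, which eigenvalues fixed in advance already achieve.

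## 4 Related Work

The closest work on SSMs is [1], which supplies the model, the random target and the Fourier construction that Theorem 1 modifies. François, Orvieto and Bach [4] prove that $S$ modes incur squared error at least $1-S/(K+1)$ on the delay by $K$, over an infinite horizon. Theorem 3 has a similar form, but concerns a random target and ignores the response after time $t$. Song [5] bounds state dimension for long-memory targets through Hankel rank. On $t$ entries, such a rank cannot exceed $\lceil t/2\rceil$.

In systems theory, matching a finite response is called *partial realization* [2, 3]. Byrnes and Lindquist [6] studied the failure of stability for minimal partial realizations. Antoulas and Anderson developed the use of divided difference (*Loewner*) matrices for rational interpolation and studied its stable version [7]. Poles of Padé approximants to noise are known to gather near the unit circle [8]. To our knowledge, the least stable order for white noise had not been separated by a constant factor from either $t/2$ or $t$.

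Two of our tools adapt known ideas. Lemma 2 is the expansion behind the fast multipole method [9]. Lemma 3 follows the fractional moment method of Aizenman and Molchanov [10]. Averaging over Fourier coefficients was used for random Toeplitz matrices by Sen and Virág [11].

## 5 Limitations

First, our constants are not optimized, and the one in Theorem 2 is extremely small. The theorem rules out the parameter count asymptotically, but gives no useful estimate at practical lengths. Second, we do not prove that the least dimension divided by $t$ converges. Third, Theorem 1 is an existence result, and we do not show that gradient descent finds its solution. Finally, as in the theory of [1], we treat a single linear layer without selectivity.

## 6 Discussion

On random targets, the Fourier construction of [1] can be improved by a constant factor, but by less than the factor of two that parameter counting suggests. The improvement is available only to models whose eigenvalues may come within $O(1/t)$ of the unit circle. Even then, stability prevents the model from using all of its parameters. Determining the exact constant between $1/4$ and $1/2$, if it exists, remains open.

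## A Deferred Proofs

Lemmas 1–4 are stated and proved in Appendix B. We write $|x|_t=\operatorname{dist}(x,t\mathbb Z)$.

### A.1 Proof of Theorem 1

Let $g$ be the transform of $(e^{\gamma k/t}h_k)_{k<t}$. It suffices to match this weighted sequence with eigenvalues in the closed unit disc, and then multiply them by $e^{-\gamma/t}$.

We use Hilbert's inequality [12]. It states that if the real numbers $\theta_j$ are $\delta$-separated modulo one, then the matrix with zero diagonal and off-diagonal entries $1/\sin\pi(\theta_l-\theta_j)$ has norm at most $1/\delta$. Hence, for indices that are $R$-separated modulo $t$,
$$\Big\|\big[\mathbf 1_{l\ne j}/(\omega^l-\omega^j)\big]\Big\|\le t/(2R). \tag{2}$$

**Movable poles.** Let $\eta=1/20$, and let $R\ge10$ be a large absolute constant. Let $J$ be the set of multiples $j$ of $R$ in $[R,t/2-R]$ for which $\|(g_j,g_{j+1})-(1,-i)\|<\eta$. By Lemma 1, $|J|=\Omega(t)$ with high probability.

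For $j\in J$, let $(u_j,v_j)$ range over the closed ball of radius $\eta$ about $(g_j,g_{j+1})$. Define
$$\mu_j=\frac{v_j}{v_j-u_j},\qquad \lambda_j=\omega^j\big(1+(\omega-1)\mu_j\big),\qquad b_j=u_j(\omega^j-\lambda_j).$$
Then $b_j/(z-\lambda_j)$ equals $u_j$ at $\omega^j$ and $v_j$ at $\omega^{j+1}$. Throughout the ball, $|\mu_j-(1+i)/2|\le0.1$. Since $|\lambda_j|^2=1-4\pi\Im\mu_j/t+O(t^{-2})$, for large $t$ we have
$$|\lambda_j|^t\le\tfrac12,\qquad|\lambda_j-\omega^j|\le2\pi/t,\qquad |b_j|\le2\pi/t .$$
Put $\lambda_{-j}=\bar\lambda_j$ and $b_{-j}=\bar b_j$, and let
$$f(z)=\sum_{j\in J\cup-J}\frac{b_j}{z-\lambda_j},\qquad I_j=\big(f(\omega^j)-u_j,\ f(\omega^{j+1})-v_j\big)\quad(j\in J).$$

**Cancelling the disturbance.** The set $J\cup-J$ is $R$-separated modulo $t$. For distinct $l,j$ in it and $e\in\{0,1\}$,
$$\frac1{\omega^{l+e}-\lambda_j}=\frac{\omega^{-e}}{\omega^l-\omega^j}+O\big(t/|l-j|_t^2\big).$$
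The error terms have absolute row and column sums $O(t/R^2)$. Together with (2), this gives $\sum_j\|I_j\|^2\lesssim|J|/R^2$, with an absolute constant. Fix $R$ so large that, for every choice of the pairs $(u_j,v_j)$, at least $3|J|/4$ indices satisfy $\|I_j\|\le\eta$.

Let $\Pi$ be the projection of $\mathbb C^2$ onto the closed ball of radius $\eta$ about zero. The map
$$(u_j,v_j)_{j\in J}\ \longmapsto\ \big((g_j,g_{j+1})-\Pi I_j\big)_{j\in J}$$
is continuous and sends a product of balls into itself. By Brouwer's theorem it has a fixed point. At that point the residual $r_x=g_x-f(\omega^x)$ vanishes at both $j$ and $j+1$, for at least $3|J|/4$ indices $j$.

**The model.** By the identity in Proposition 1, $(f(\omega^x))_x$ is the transform of $\Re\sum_{j\in J}w_j\lambda_j^k$, where $w_j=2\sqrt t\,b_j/(1-\lambda_j^t)=O(t^{-1/2})$.

The residual is conjugate symmetric. It is therefore the transform of $\Re\sum_{0\le x\le t/2}w'_x\omega^{xk}$, with $|w'_x|\le2|r_x|/\sqrt t$. After dropping modes of weight zero, the dimension is at most
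$$|J|+(t/2+1)-2\cdot\tfrac34|J|=t/2+1-|J|/2 .$$

It remains to bound the weights. For all integers $x$,
$$\frac1{\omega^x-\lambda_j}=\frac{\mathbf 1_{x\not\equiv j}}{\omega^x-\omega^j}+O\Big(\frac t{1+|x-j|_t^2}\Big).$$
By (2) with separation one, $\sum_x|f(\omega^x)|^2\lesssim t$. Hence $\|r\|\lesssim\sqrt t$, and the vector of all weights has norm $O(1)$. Take $B$ to be $\sqrt t$ times this vector, and let every entry of $C$ be $t^{-1/2}$. ∎

### A.2 Proof of Theorem 2

Implicit constants in this proof depend only on $\gamma$.

#### A.2.1 Setup for the Proof

Let $L$ be a sufficiently large multiple of $6$, depending only on $\gamma$. Set
$$H=\gamma+1,\qquad m=L^4,\qquad\delta=2^{-\sqrt L}.$$
Let $R$ be a multiple of $3L$ in $[e^{L^2},2e^{L^2}]$. All these numbers stay fixed as $t\to\infty$.

Consider data $g_0,\dots,g_{R-1}$ on one window, and divide the window into *cells* of length $L$. For a cell $I$ starting at $a$, define
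$$\varphi_I(x)=\sum_{k=0}^{L/3-1}\frac1{x-\mu_{I,k}},\qquad\mu_{I,k}=a+3k+1-iH .$$
At distance at least $1/4$ from its poles, $|\varphi_I|\lesssim\log L$. Call $I$ *marked* if $|g_x-\varphi_I(x)|<\delta$ for all $x\in I$.

For a set $\mathcal S$ of cells, let $X$ be the set of even indices of the window outside these cells, and let $Y=X+1$. Define
$$M_{\mathcal S}=\Big[\frac{g_x-g_y}{x-y}\Big]_{x\in X,\,y\in Y}.$$
Call the window *regular* if $M_\varnothing$ is invertible and $\|M_\varnothing^{-1}\|<R^4$. Call it *special* if its middle third contains a set $\mathcal S$ of $m$ marked cells such that $\max_x|g_x|<R$, $\|M_{\mathcal S}^{-1}\|<R^4$, and
$$Z:=\sum_{I,J\in\mathcal S}\ \sum_{x\in X,\,y\in Y}\frac{(1+|g_x|)(1+|g_y|)\,|(M_{\mathcal S}^{-1})_{yx}|}{\operatorname{dist}(x,I)^2\operatorname{dist}(y,J)^2}<L^{12}. \tag{3}$$
Both conditions define open subsets of $\mathbb C^R$.

**Claim.** *For independent standard complex Gaussian data, the window is regular with probability at least $1-1/R$, and special with probability at least $3/4$.*

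*Proof.* We first bound the weights $\alpha_x,\beta_y$ of Lemma 3. Put $T_x=\sum_{x'\in X\setminus\{x\}}1/(x'-x)$. Then $\alpha_x\le e^{T_x}$ and $\beta_{x+1}\le e^{-T_x}$. Since $|T_x|\le\frac12(1+\log R)$, all weights are at most $2\sqrt R$. Whenever Lemma 3 applies, summing over entries gives
$$\mathbb E\|M_{\mathcal S}^{-1}\|\lesssim R^{5/2}. \tag{4}$$
Taking $\mathcal S=\varnothing$ and applying Markov's inequality proves the first assertion.

Cells are marked independently, each with probability at least
$$\big(\delta^2e^{-O(\log^2L)}\big)^L\ge e^{-2L^{3/2}}.$$
The middle third has $R/(3L)$ cells. So it contains $m$ marked cells with probability tending to one as $L\to\infty$.

Condition on the set $\mathcal S$ of the first $m$ of them. Given all other values, a value outside $\mathcal S$ is standard Gaussian, possibly conditioned to avoid one disc of radius $\delta$. Lemma 3 and (4) therefore apply conditionally.

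For $x\in[R/6-1,5R/6]$, the sum defining $T_x$ would be $O(1)$ if no cells were removed. Removing at most $mL$ indices changes it by at most $\frac12(1+\log mL)$. So the weights at indices in $[R/6,5R/6]$ are $O(L^3)$. Every other index is at distance at least $R/6$ from the cells of $\mathcal S$. In both cases, for all $I,J\in\mathcal S$,
$$\alpha_x\lesssim L^3\operatorname{dist}(x,I)^{1/2},\qquad\beta_y\lesssim L^3\operatorname{dist}(y,J)^{1/2}.$$
Since $\sum_{k\ge1}k^{-7/4}<\infty$, Lemma 3 gives $\mathbb E[Z\mid\mathcal S]\lesssim m^2L^3=L^{11}$. Markov's inequality, (4) and a Gaussian tail bound show that the three remaining conditions hold with probability tending to one as $L\to\infty$. ∎

#### A.2.2 The Proof

Let $g=\hat h$, and consider the $Q=\lfloor t/R\rfloor$ consecutive windows of length $R$ starting at zero. By the Claim and Lemma 1, the following hold with high probability:

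- at least $(1-2/R)Q$ windows are regular;
- at least $Q/2$ windows are special;
- $\|g\|\le2\sqrt t$.

The rest of the argument is deterministic.

Set $c=R^{-13}$. Suppose that a linear system of order $d$ has at most $ct$ eigenvalues of magnitude greater than $e^{\gamma/t}$, and that $\|h-h'\|<c\|h\|$. We show that $d>(1/2+c)t$.

Shrinking $A$ slightly preserves these assumptions and ensures that no eigenvalue is a $t$th root of unity. Let $F(x)=f(\omega^x)$, with $f$ as in (1).

Fix a set $\mathcal S$ for each special window. The map $y\mapsto\omega^y$ sends the discs $|y-\mu_{I,k}|\le3/4$ to disjoint subsets of $\{|z|>e^{\gamma/t}\}$. Call a special window *usable* if the images of its discs contain no eigenvalue. At least $Q/2-ct\ge Q/4$ special windows are usable, and $F$ is holomorphic near their discs.

**Step 1: choosing rows and columns.** Every row will be an integer $x$. Every column will be a point $y$ together with a pair of numbers $(a_y,b_y)$. Integer columns have $(a_y,b_y)=(g_y,1)$.

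In a usable window, take the rows $X$ and the columns $Y$. For each $I\in\mathcal S$, add all $L$ indices of $I$ as rows, and add $L$ columns as follows.

The function $\Phi=F-\varphi_I$ has residue $-1$ at $\mu_{I,k}$. So each of the three circles of radii $1/4,1/2,3/4$ about this pole contains a point $y$ with $|\Phi(y)|\ge1$. Take one such point from each circle as a column, with
$$b_y=1/\Phi(y),\qquad a_y=F(y)b_y=1+\varphi_I(y)b_y .$$
Then $|b_y|\le1$ and $|a_y|\le L$, *however large $F$ is*.

In every remaining regular window, take the even indices as rows and the odd ones as columns. Discard all other windows. The chosen points are $1/4$-separated and lie in the strip $|\Im y|\le H+1$.

For each retained window, let $W$ be the square matrix on its rows and columns with entries
$$W_{xy}=\frac{g_xb_y-a_y}{x-y}.$$

**Step 2: the gain in a usable window.** Here $W$ has size $R/2+mL/2$. We show that a change of rank at most $\frac9{20}mL$ turns it into a matrix $W'$ with $\|W'^{-1}\|\le R^{11}$.

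When the row and the column both belong to $I\in\mathcal S$,
$$W_{xy}=b_y\frac{\varphi_I(x)-\varphi_I(y)}{x-y}+b_y\frac{g_x-\varphi_I(x)}{x-y}+\frac1{y-x}.$$
The first term has rank at most $L/3$, and we subtract it. The second has entries of magnitude at most $4\delta$. By Lemma 4, a change of rank at most $L/10$ makes all singular values of the third at least $\sigma=\sigma(\gamma)>0$.

Next consider two blocks for each $I\in\mathcal S$: its rows against all columns outside $I$, and its columns against the rows $X$. Apply Lemma 2 with $K=\lceil\sqrt L\rceil$ to both, and subtract the approximations. The numerator $g_xb_y-a_y$ has rank at most two, so this costs rank $O(\sqrt L\log L)$ per cell. Since $1/3+1/10<9/20$, the total change has the claimed rank for large $L$.

The result is
$$W'=\begin{pmatrix}M_{\mathcal S}&U\\V&D\end{pmatrix}.$$
For a column $y'$ of a cell $I\in\mathcal S$ and a row $x'$ of a cell $J\in\mathcal S$, Lemma 2 gives
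$$|U_{xy'}|\lesssim\frac{L^2\delta\,(1+|g_x|)}{\operatorname{dist}(x,I)^2},\qquad|V_{x'y}|\lesssim\frac{L^2\delta\,(1+|g_y|)}{\operatorname{dist}(y,J)^2}.$$
Summing absolute values of entries and using (3), we get
$$\|VM_{\mathcal S}^{-1}U\|\lesssim L^6\delta^2Z\le L^{18}\delta^2 .$$

The matrix $D$ has size $L^5$. It differs entrywise by $O(L^2\delta)$ from a block diagonal matrix whose singular values are at least $\sigma$. Since $\delta=2^{-\sqrt L}$, for large $L$ the Schur complement $D-VM_{\mathcal S}^{-1}U$ has all singular values at least $\sigma/2$.

Also $\|U\|,\|V\|\le R$ and $\|M_{\mathcal S}^{-1}\|<R^4$. The block inversion formula gives $\|W'^{-1}\|\lesssim R^{10}$, which is at most $R^{11}$ for large $L$.

For the other retained windows put $W'=W=M_\varnothing$, which satisfies the same bound.

**Step 3: joining the windows.** Let $k_t(u)=(\pi/t)/\sin(\pi u/t)$. On all chosen rows and columns, define
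$$\Lambda_{xy}=b_y\,\big(F(x)-F(y)\big)\,k_t(x-y).$$
We have
$$\frac{f(z)-f(w)}{z-w}=-t^{-1/2}C(I-A^t)(zI-A)^{-1}(wI-A)^{-1}B$$
and $\omega^x-\omega^y=2i\,\omega^{(x+y)/2}\sin(\pi(x-y)/t)$. Therefore $\operatorname{rank}\Lambda\le d$.

We now transform $\Lambda$ into the block diagonal matrix $\bigoplus W'$ in four moves.

1. Replace $F(x)$ by $g_x$ at all integers. The entries become $(g_xb_y-a_y)k_t(x-y)$. The points are separated, so $|k_t|^2$ has bounded row and column sums. The squared Frobenius norm of the change is thus $O(\|h-h'\|^2)=O(R^{-26}t)$.

2. For each window, apply Lemma 2 with $K=\lceil20\log_2R\rceil$ to its rows against all columns outside it. The approximations have total rank $O(Q\log^2R)=O(QL^4)$. The remainders have total squared Frobenius norm $O\big(R^34^{-K}(\|g\|^2+tL^2)\big)=O(R^{-26}t)$. Remove both.

3. Inside each window, replace $k_t(u)$ by $1/u$. The difference is $O(R/t^2)$, so the squared Frobenius norm of this change is $o(1)$.

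4. Make the changes of Step 2.

Let $E$ collect the changes of small norm. Then $\Lambda$ differs from $\bigoplus W'+E$ only by the changes of low rank, and $\|E\|_F^2\le R^{-24}t$.

Every unit vector $v$ in the kernel of $\bigoplus W'+E$ satisfies $\|Ev\|\ge R^{-11}$. So this kernel has dimension at most $R^{22}\|E\|_F^2\le Q$.

Each retained window contributes at least $R/2$ to the size. Each usable window contributes a further $mL/2$, of which at most $\frac9{20}mL$ is lost in Step 2. Consequently
$$d\ \ge\ \operatorname{rank}\Lambda\ \ge\ \Big(1-\frac2R\Big)Q\cdot\frac R2+\frac Q4\cdot\frac{L^5}{20}-O(QL^4)-Q .$$
For large $L$ the right side is at least $Q(R/2+2)$. For large $t$ this is at least $t/2+t/R>(1/2+c)t$. ∎

### A.3 Proof of Theorem 3

We use two published results.

- Convex functions on $[0,1]$ that are bounded by $V$ and $V$-Lipschitz have an $\eta$-net of size $\exp O(\sqrt{V/\eta})$ in the supremum norm, for $0<\eta\le V$ [13].
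- For a fixed matrix $P$ with $\|P\|\le1$, we have $\Pr\big(\big|\|Ph\|-\|P\|_F\big|>s\big)\le2e^{-\Omega(s^2)}$ [14, Theorem 2.1]. Complex matrices are covered by stacking real and imaginary parts.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$. Using the principal logarithm, define
$$\psi(s)=\sum_{j=1}^d\log(1-\lambda_je^{-2\pi is}).$$
The function (1) is a polynomial of degree less than $d$ divided by $\prod_j(z-\lambda_j)$. Hence $\hat h'$ lies in the $d$-dimensional space
$$E_{\psi,d}=\operatorname{span}\big\{(e^{-\psi(x/t)}\omega^{-kx})_{0\le x<t}:\ 1\le k\le d\big\}\subseteq\mathbb C^t .$$

The function $\psi$ is periodic with mean zero, and
$$\int_0^1|\psi''|\le4\pi^2\sum_j\int_0^1\frac{ds}{|1-\lambda_je^{-2\pi is}|^2}=\sum_j\frac{4\pi^2}{1-|\lambda_j|^2}\lesssim\frac{t^2}\gamma .$$
So its real and imaginary parts are differences of convex functions whose values and Lipschitz constants are $O(t^2/\gamma)$. With $\eta=\gamma^{-1/5}$, all possible $\psi$ therefore have a deterministic $\eta$-net of size $\exp O(t/\sqrt{\gamma\eta})=\exp O(\eta^2t)$.

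For each $\psi_0$ in the net and each $d\le t$, apply the concentration bound to the transform followed by the projection onto $E_{\psi_0,d}^\perp$. This matrix has Frobenius norm $\sqrt{t-d}$. Since $\eta^2t\ge t^{3/5}$, a union bound shows that with high probability
$$\operatorname{dist}(\hat h,E_{\psi_0,d})\ge\sqrt{t-d}-O(\eta\sqrt t)\qquad\text{for all }\psi_0\text{ and }d.$$

We may assume $\|h\|\le2\sqrt t$. If $\|h'\|>4\sqrt t$, the theorem is immediate. Otherwise choose $\psi_0$ within $\eta$ of $\psi$. The vector with entries $e^{(\psi-\psi_0)(x/t)}\hat h'_x$ lies in $E_{\psi_0,d}$ and is within $2\eta\|h'\|\le8\eta\sqrt t$ of $\hat h'$. The triangle inequality completes the proof. ∎

## B Auxiliary Lemmas

**Lemma 1.** *Fix $\gamma\ge0$ and $R\in\mathbb N$, and let $g$ be the transform of $(e^{\gamma k/t}h_k)_{k<t}$. Let $\nu$ be the centered circular Gaussian law on $\mathbb C^R$ with covariance entries $\int_0^1e^{2\gamma s}e^{-2\pi i(a-b)s}\,ds$. This law has full support, and it is standard when $\gamma=0$.*

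*Fix an open set $\mathcal O\subseteq\mathbb C^R$ and $\eta>0$. In any deterministic family of $Q\to\infty$ disjoint windows of length $R$, with high probability at least $(\nu(\mathcal O)-\eta)Q$ windows carry data in $\mathcal O$.*

*Proof.* The covariance is positive definite because $e^{2\gamma s}\ge1$. The moments $\mathbb Eg_x\bar g_y$ and $\mathbb Eg_xg_y$ equal
$$t^{-1}\sum_{k<t}e^{2\gamma k/t}\omega^{-u(k+1)},$$
with $u=x-y$ and $u=x+y$ respectively. This geometric sum is $O(1/(1+|u|_t))$. For fixed $u$ it converges to the stated integral.

Consider pairs of windows with starting points $x,y$. For all but an $o(1)$ fraction of pairs, each of $x-y$, $x+y$, $2x$, $2y$ is at distance at least $\sqrt Q$ from $t\mathbb Z$. The coefficients of the transform are $O(t^{-1/2})$. By the Lindeberg central limit theorem, the joint data along any sequence of such pairs converge in law to $\nu\otimes\nu$.

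By Chebyshev's inequality, the average over windows of any bounded continuous function converges in probability to its integral against $\nu$. Approximating $\mathbf 1_{\mathcal O}$ from below by such functions gives the result. ∎

**Lemma 2.** *Fix $H$. Let $I$ be a real interval of length $\ell\ge2$, and let $k(u)$ be either $1/u$ or $(\pi/t)/\sin(\pi u/t)$. In the second case measure distances modulo $t$. Consider points $u,v$ in the strip $|\Im z|\le H+1$ with $\Re u\in I$ and $\operatorname{dist}(\Re v,I)\ge1$.*

*For each $K\in\mathbb N$, there is a kernel of rank $O(K\log\ell)$ that differs from $k(u-v)$ by*
$$O\big(\ell\,2^{-K}\operatorname{dist}(\Re v,I)^{-2}\big).$$
*The implicit constants depend only on $H$.*

*Proof.* Cover the range of $u$ by $O(\log\ell)$ discs centered in it, where a disc with center $z$ has radius $r\le\frac14(1+\operatorname{dist}(\Re z,\partial I))$. This is possible because the radii may grow geometrically away from the endpoints. Assign each $u$ to one disc containing it.

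For every admissible $v$, the distance $\Delta$ from $z$ to $v$ is at least $4r$ and at least $\operatorname{dist}(\Re v,I)$. On the disc of radius $\Delta/2$ about $z$, the function $k(\cdot-v)$ is holomorphic and $O(1/\Delta)$. Its first $K$ Taylor terms form a kernel of rank at most $K$. On $|u-z|\le r$ their error is
$$O\big((2r/\Delta)^K/\Delta\big)=O\big(\ell\,2^{-K}/\Delta^2\big).\qquad∎$$

**Lemma 3.** *Let $X$ be a finite set of even integers and $Y=X+1$. Define*
$$\alpha_x=\prod_{x'\in X\setminus\{x\}}\Big(1+\frac1{x'-x}\Big),\qquad\beta_y=\prod_{y'\in Y\setminus\{y\}}\Big(1-\frac1{y'-y}\Big).$$
*Let the complex random variables $(g_z)_{z\in X\cup Y}$ have a joint density. Suppose that each one, given the others, has density at most twice the standard complex Gaussian density. Then $M=[(g_x-g_y)/(x-y)]_{x\in X,y\in Y}$ is almost surely invertible, and*
$$\mathbb E\big[(1+|g_x|)(1+|g_y|)\,|(M^{-1})_{yx}|\big]\lesssim\sqrt{\alpha_x\beta_y}$$
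*with an absolute constant.*

*Proof.* We first symmetrize $M$. Partial fractions give
$$r(z):=\frac{\prod_y(y-z)}{\prod_x(x-z)}=1+\sum_x\frac{\alpha_x}{x-z}.$$
For distinct $y,y'\in Y$, the equalities $r(y)=r(y')=0$ imply $\sum_x\alpha_x/((x-y)(x-y'))=0$. Also $\sum_x\alpha_x/(x-y)^2=r'(y)=1/\beta_y$. Hence the real matrix $O=[\sqrt{\alpha_x\beta_y}/(x-y)]$ is orthogonal.

Let $o_y$ be its columns and $e_x$ the coordinate vectors. Define the complex symmetric matrix
$$S=\sum_xg_x\,e_xe_x^\top-\sum_yg_y\,o_yo_y^\top .$$
Then $\operatorname{diag}(\sqrt\alpha)\,M\operatorname{diag}(\sqrt\beta)=SO$.

The polynomial $P=\det S$ is affine in each variable and contains the monomial $\prod_xg_x$. So $P$ and $P_x=\partial P/\partial g_x$ are almost surely nonzero. It follows that
$$(M^{-1})_{yx}=\sqrt{\alpha_x\beta_y}\,\theta,\qquad\theta=o_y^\top S^{-1}e_x .$$

Differentiate the identity $P_x/P=e_x^\top S^{-1}e_x$ with respect to $g_y$. Since $S$ is symmetric, the right side has derivative $\theta^2$. Therefore
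$$\theta^2=\frac{P_x}P\Big(\frac{P_{xy}}{P_x}-\frac{P_y}P\Big).$$
Each of the three ratios is the logarithmic derivative of an affine function of one variable $\xi$. Given the other variables, it is either zero or $1/(\xi-\xi_0)$ for some $\xi_0$. The function $|\xi|^{-3/2}$ is locally integrable in the plane, so each ratio has a bounded absolute moment of order $3/2$.

By Cauchy–Schwarz, $\mathbb E|\theta|^{3/2}=O(1)$. The third moment of $(1+|g_x|)(1+|g_y|)$ is also bounded, and Hölder's inequality gives the result. ∎

**Lemma 4.** *Let $x_j=j$ and $|y_j-j|\le H+2$ for $0\le j<L$, and suppose these $2L$ points are $1/4$-separated. There is $\sigma>0$, depending only on $H$, such that a change of rank at most $L/10$ makes all singular values of $G=[1/(y_j-x_l)]$ at least $\sigma$.*

*Proof.* Cauchy's determinant formula gives
$$|\det G|=\prod_j\frac1{|y_j-x_j|}\ \prod_{l<j}\left|\frac{(x_l-x_j)(y_l-y_j)}{(x_l-y_j)(y_l-x_j)}\right|.$$
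Each fraction in the second product equals
$$1+\frac{(x_l-y_l)(x_j-y_j)}{(x_l-y_j)(y_l-x_j)}=1+O(|l-j|^{-2}).$$
By separation, its magnitude is also bounded below by a positive constant. Hence $|\det G|\ge e^{-O(L)}$.

Since $\|G\|_F^2=O(L)$, the product of the singular values exceeding one is $e^{O(L)}$. If more than $L/10$ singular values were below $\sigma<1$, we would have $|\det G|\le\sigma^{L/10}e^{O(L)}$. This is impossible for small enough $\sigma$. Raising the singular values below $\sigma$ up to $\sigma$ is the required change. ∎
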